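\documentclass[journal, twocolumn]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{On the identifiability of dictionaries \\ without the spark condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uniqueness theorems for $k$-sparse dictionary learning rest on the spark condition, or on its restriction to the supports in the data: sets of $2k$ dictionary elements must be linearly independent. This condition is NP-hard to check, and standard dictionaries violate it. We show that it is not needed to identify the dictionary. For \emph{every} real dictionary of rank $n\ge 2k$, any dictionary of size $\overline m$ that reproduces its $k$-sparse signals contains all but $54\overline m/n$ of its elements. If no three elements are coplanar and $n\ge 8k+38$, the dictionary is unique. For bounded overcompleteness, rank $2k+O(1)$ is enough, whereas $2k-2$ is not. These hypotheses can be checked in polynomial time, and the bounds are optimal up to constants. We also prove stability under worst-case noise, at sparsity proportional to the dimension, for all tight frames with coherence bounded away from one. The main tools are theorems of Sylvester--Gallai type.
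\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ictionary} learning explains a collection of signals as combinations of a few elements, or \emph{atoms}, from a common list. Since its use in modeling visual cortex \cite{OF}, the learned atoms have often been interpreted as features of the process that produced the data. Such an interpretation presupposes that no different list would have served equally well.

To make the question precise, let $\mathbf A\in\mathbb R^{n\times m}$ have nonzero, pairwise nonparallel columns and rank $n$.\footnote{For a matrix with more rows than its rank, read $n$ as the rank in the theorems and as the number of rows in Def.~\ref{rich}.} These conventions hold throughout. We observe
\begin{align}
\mathbf z_i=\mathbf A\mathbf x_i+\mathbf n_i,\qquad \|\mathbf n_i\|_2\le\eta,\quad i=1,\dots,N,
\end{align}
where each code $\mathbf x_i$ has at most $k$ nonzero entries. We assume $k\ge2$, the case $k=1$ being elementary.

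\begin{problem}\label{prob}
Given $\overline m\ge k$, find $\mathbf B\in\mathbb R^{n\times\overline m}$ and $k$-sparse $\overline{\mathbf x}_i$ with $\|\mathbf z_i-\mathbf B\overline{\mathbf x}_i\|_2\le\eta$ for every $i$.
\end{problem}

A solution for $\eta=0$ is \emph{exact}. An atom is \emph{lost} if no column of $\mathbf B$ is a nonzero multiple of it. When $\overline m=m$, losing no atom means that $\mathbf A=\mathbf{BPD}$ for a permutation matrix $\mathbf P$ and an invertible diagonal matrix $\mathbf D$.

The theory of Prob.~\ref{prob} is built on the \emph{spark condition}:
\begin{align}\label{spark}
\text{any $2k$ or fewer columns of $\mathbf A$ are independent.}
\end{align}
Aharon, Elad and Bruckstein \cite{AEB} proved uniqueness when both dictionaries satisfy \eqref{spark}, and Hillar and Sommer \cite{HS} removed the assumption on $\mathbf B$. Garfinkle and Hillar \cite{GH}, whose work is our starting point, allowed noise and $\overline m>m$. They also showed by example that \eqref{spark} is not necessary. Their theorem asks for independence only on unions of two supports from a suitable hypergraph, although it does not say which matrices admit such a hypergraph. They asked which conditions are necessary, and in which cases uniqueness can be checked efficiently.

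Later guarantees for this problem keep a hypothesis of the same kind, such as full column rank \cite{CG} or a lower restricted isometry bound of order $2k$ \cite{PKG}. Other approaches change the problem, by requiring independent coefficients in both models \cite{EK} or by selecting a solution through another criterion \cite{SH}.

Condition \eqref{spark} is a serious restriction. Testing it is NP-hard \cite{TP}. The usual sufficient condition, coherence below $1/(2k-1)$ \cite{DE}, confines $k$ to $O(\sqrt n)$ when $m\ge2n$, and says nothing about redundant wavelet or Gabor frames, which are highly coherent \cite{Schnass}. The condition is exactly what is needed for unique \emph{codes}. The object of scientific interest, however, is usually the \emph{dictionary}.

Here we show that the dictionary needs far less. With no independence hypothesis at all, a solution of the correct size loses only an $O(1/n)$ fraction of the atoms (Thm.~\ref{any}). If every \emph{three} columns are independent and the rank exceeds a constant multiple of $k$, it loses none (Thm.~\ref{all}). At the dimensions customary in compressed sensing, $O(m\log m)$ supports and polynomially many samples suffice (Thm.~\ref{few}). Under noise, we obtain an error linear in $\eta$ (Thm.~\ref{frame} and Cor.~\ref{bounded}), and we find that without \eqref{spark} a dictionary can be unique and yet unstable.

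Sec.~\ref{results} states the results, with examples showing their limits. Sec.~\ref{proofs} derives them using two lemmas in incidence geometry, which are proved in the Appendix. Sec.~\ref{disc} discusses what remains open.

\section{Results}\label{results}

We identify a set of atoms with its set of indices. Let $\mathcal I$ be the hypergraph of linearly independent sets of $k$ atoms. Vectors supported in $S\in\mathcal I$ are in \emph{general linear position} if every $k$ of them are independent.

\begin{definition}\label{rich}
The codes are \textbf{rich} on $\mathcal H\subseteq\mathcal I$ if, for each $S\in\mathcal H$, they include more than $(k-1)\binom{\overline m}{k}$ vectors supported in $S$ and in general linear position. They are \textbf{randomly rich} if, for each $S\in\mathcal H$, they include more than $n\overline m$ vectors drawn independently from densities on the coordinate subspace of $S$.
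\end{definition}

The first condition is the one used in \cite{GH}. Thms.~\ref{any}--\ref{few} also hold for randomly rich codes, with probability one and simultaneously for all $\mathbf B$. We begin with the result that applies to every dictionary.

\begin{theorem}\label{any}
Let $n\ge k+2$ and let the codes be rich on $\mathcal I$. Every exact solution of Prob.~\ref{prob} loses at most
\begin{align}\label{lossbound}
\frac{27\,n^2}{4\,(n-k)^3}\;\overline m
\end{align}
atoms. For $k\le n/2$, this is at most $54\,\overline m/n$.
\end{theorem}

Thus, when $k\le n/2$, a dictionary that avoids half of the original atoms must be at least $n/108$ times larger than the original. Our main theorem recovers the remaining atoms under a hypothesis whose order does not grow with $k$.

\begin{theorem}\label{all}
Suppose that every three columns of $\mathbf A$ are linearly independent and that the codes are rich on $\mathcal I$. Let $\mathbf B$ be an exact solution of Prob.~\ref{prob}.

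\textbf{(a)} If $n\ge 8k+38$, then $\overline m\ge m$ and the number of lost atoms is at most
\begin{align}\label{extra}
\frac{48\,(\overline m-m)}{n-8k-37}.
\end{align}

\textbf{(b)} If $n\ge 2k+21\sqrt{m/n}$ and $\overline m\le m$, no atom is lost.

In either case, $\overline m=m$ implies $\mathbf A=\mathbf{BPD}$.
\end{theorem}

The hypotheses on $\mathbf A$ can be tested in $O(m^3n)$ arithmetic operations, whatever the sparsity. As an illustration, take the union of the standard and Walsh--Hadamard bases, with $n$ a power of four. It violates \eqref{spark} as soon as $k\ge\sqrt n$. By part (b), it is nevertheless determined by its $k$-sparse signals for every $k\le n/2-15$.

Four examples show how little can be improved. Say that $\mathbf B$ \emph{covers} $S\in\mathcal I$ if $\spn S$ is spanned by columns of $\mathbf B$. A matrix that covers all of $\mathcal I$ reproduces every $k$-sparse signal.

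\emph{1) The loss in Thm.~\ref{any} occurs.} Write $\mathbb R^n=\mathbb R^{n-2}\oplus\mathbb R^2$ and place a regular $2s$-gon in the second summand. Take as atoms its $s$ side directions and all $\mathbf e_i+\mathbf v$, with $i\le n-2$ and $\mathbf v$ a vertex. Delete all but two of the directions. A support with two directions is still covered. In a support with one direction and an atom $\mathbf e_i+\mathbf v$, the direction can be exchanged for $\mathbf e_i+\mathbf v'$, where the chord $\mathbf{vv}'$ is parallel to it. A smaller dictionary thus loses $s-2>m/(2n)-2$ atoms. In particular, ``three'' cannot be replaced by ``two'' in Thm.~\ref{all}.

\emph{2) Rank $2k-2$ is not enough.} Take a basis $\mathbf a,\mathbf e,\mathbf u_j,\mathbf v_j$ ($j\le k-2$) and add the atoms $\mathbf w_j=\mathbf a+\mathbf u_j+\mathbf v_j$. Every three atoms are independent, and $m\le 3n/2$. A support containing $\mathbf a$ contains either $\mathbf e$ or two members of some triple $\mathbf u_j,\mathbf v_j,\mathbf w_j$. Hence all of $\mathcal I$ remains covered when $\mathbf a$ is replaced by $\mathbf a+\mathbf e$.

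\emph{3) The order of \eqref{extra} is correct.} For $\mathbf A=\mathbf I$, replacing $\mathbf e_i$ by all $\mathbf e_i\pm\mathbf e_j$ ($j\neq i$) for each $i\le s$ loses $s$ atoms and adds at most $2sn$ columns.

\emph{4) Some gap between $k$ and $n$ is needed.} For $\overline m=m$, the bound \eqref{lossbound} is $o(m)$ whenever $n-k\gg n^{2/3}$. In the other direction, let $n=2p^2$ with $p$ prime, and let $0<n-k=q<p$. Split $\mathbb R^n$ into planes indexed by $z\in\mathbb F_p^2$, each containing atoms $\mathbf a_{z,1},\dots,\mathbf a_{z,s}$ with $s>2p$. Let $\mathbf B$ contain a generic basis of each plane and the sums $\sum_{z\in\ell}\mathbf a_{z,j}$, for all $j$ and all lines $\ell\subset\mathbb F_p^2$ in $q$ fixed directions. The span of a support contains all but at most $q$ of the planes. Through the index of each exceptional plane passes a line avoiding the other exceptions, so the support is covered. Here $\overline m=n+qps<m$, and \emph{every} atom is lost.

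The next theorem replaces $\mathcal I$ by a small hypergraph, which depends only on $\mathbf A$ and $k$.

\begin{theorem}\label{few}
\textbf{(a)} If $n\ge2k$, there is $\mathcal H\subseteq\mathcal I$ with $|\mathcal H|\le2m$ such that, for codes rich on $\mathcal H$, every exact solution loses at most $\overline m-m+8km/n$ atoms.

\textbf{(b)} If every three columns of $\mathbf A$ are independent and $n\ge7k\ln(em/k)$, there is $\mathcal H\subseteq\mathcal I$ with $|\mathcal H|\le 2m(8\ln m+1)$ such that, for codes rich on $\mathcal H$, no exact solution with $\overline m\le m$ loses an atom.
\end{theorem}

With randomly rich codes, part (b) identifies the dictionary from $O(nm^2\log m)$ samples.

We turn to noise. Every solution of Prob.~\ref{prob} satisfies
\begin{align}\label{fit}
\|\mathbf A\mathbf x_i-\mathbf B\overline{\mathbf x}_i\|_2\le\varepsilon\quad\text{for all }i,
\end{align}
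with $\varepsilon=2\eta$. For codes rich on $\mathcal I$, consider the $k\times k$ matrices formed by $k$ of the general-position codes on one support. Let $\lambda$ be the largest $\ell_1$ operator norm of their inverses. It depends on the codes alone.

\begin{theorem}\label{frame}
Let $\mathbf A$ have unit columns, coherence $\mu=\max_{i\ne j}|\langle\mathbf A_i,\mathbf A_j\rangle|$, and separation $\delta=\sqrt{1-\mu^2}$. Let $0<\gamma\le1$, let the codes be rich on $\mathcal I$, and suppose
\begin{align}\label{framecond}
\overline m\le(2-\gamma)m,\qquad k\le 2^{-21}\gamma^2\delta^2\,m/\|\mathbf A\|_2^2 .
\end{align}
If \eqref{fit} holds with $\varepsilon<\delta^2/(64k^2\lambda)$, then $\overline m\ge m$ and there are $\mathbf P,\mathbf D$ with
\begin{align}
\|\mathbf A_j-(\mathbf{BPD})_j\|_2\le\frac{32k^2\lambda}{\delta}\,\varepsilon\quad\text{for all }j\le m.
\end{align}
\end{theorem}

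A tight frame has $m/\|\mathbf A\|_2^2=n$. So every tight frame of coherence at most $0.99$, say, is stably identifiable at sparsity proportional to $n$, even if it has coplanar triples. Nothing is assumed about $\mathbf B$ except its size. The factor two in \eqref{framecond} is optimal: in $\mathbf A=\mathbf I$, one may replace $\mathbf e_1$ by the $m-1$ vectors $\mathbf e_1+\mathbf e_j$.

In the generality of Thm.~\ref{all}, stability holds among solutions with bounded coefficients.

\begin{corollary}\label{bounded}
Assume either case of Thm.~\ref{all}, with $\overline m=m$ and rich codes. There is a constant $C$, and for every $K$ an $\varepsilon_0>0$, with the following property. If $\mathbf B$ has unit columns, $\|\overline{\mathbf x}_i\|_1\le K$ for all $i$, and \eqref{fit} holds with $\varepsilon\le\varepsilon_0$, then there are $\mathbf P,\mathbf D$ with $\|\mathbf A_j-(\mathbf{BPD})_j\|_2\le C\varepsilon$ for all $j$.
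\end{corollary}

Unlike in \cite{GH}, the bound on coefficients cannot be omitted. Let $k\ge4$, $n\ge8k+38$, and $\mathbb R^n=\mathbb R^{n-3}\oplus W$. Choose generic $\mathbf u_i,\mathbf v_j\in W$ for $i,j\le2n$, and take as atoms the $\mathbf e_l$ ($l\le n-3$) and all $\mathbf u_i+\mathbf v_j$. Every three are independent, so this dictionary is unique. Let $\mathbf B$ consist of a basis of $W$ and the vectors $\mathbf e_l$, $\mathbf e_l+\tau\mathbf u_i$, $\mathbf e_l-\tau\mathbf v_j$, fewer than $m$ in all. A support with three atoms in $W$ is covered. In any other support, each atom in $W$ can be paired with its own $\mathbf e_l$, and
\begin{align*}
\alpha(\mathbf u_i+\mathbf v_j)+\beta\mathbf e_l={}&(\beta+\tfrac{\alpha}{\tau})(\mathbf e_l+\tau\mathbf u_i)\\
&-\tfrac{\alpha}{\tau}(\mathbf e_l-\tau\mathbf v_j)-\beta\tau\mathbf u_i .
\end{align*}
As $\tau\to0$ the error vanishes, yet at most three of the $4n^2$ atoms in $W$ are approached by rescaled columns of $\mathbf B$.

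\section{Proofs}\label{proofs}

A \emph{point} is a one-dimensional subspace. Let $A$ and $B$ be the sets of points spanned by the nonzero columns of $\mathbf A$ and $\mathbf B$. Write $L=A\setminus B$ for the lost atoms and $\nu=|B\setminus A|$ for the number of \emph{new} points, so that
\begin{align}\label{budget}
\overline m\ge m-|L|+\nu .
\end{align}
For a subspace $U$, we write $B\setminus U$ for the points of $B$ not contained in $U$.

The first step passes from samples to subspaces. The pigeonhole argument is that of \cite{HS,GH}; dimension counts like the one below appear in \cite{STW}.

\begin{lemma}\label{cover}
If the codes are rich on $\mathcal H$, every exact solution covers every $S\in\mathcal H$. For randomly rich codes this holds with probability one.
\end{lemma}

\begin{proof}
In the first case, $k$ of the general-position codes on $S$ have their $\overline{\mathbf x}_i$ supported in a common $k$-set. The corresponding signals form a basis of $V=\spn S$, so those $k$ columns of $\mathbf B$ span $V$.

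In the second case, let $M>n\overline m$ signals be drawn in $V$. Consider the semialgebraic set of tuples $(\mathbf B,\mathbf y_1,\dots,\mathbf y_M)$ such that $\mathbf B$ does not cover $S$, but each $\mathbf y_i\in V$ is a combination of $k$ of its columns. For fixed $\mathbf B$, each $\mathbf y_i$ lies in a finite union of proper subspaces of $V$. The set therefore has dimension at most $n\overline m+(k-1)M<kM$, and its projection to $V^M$ has measure zero \cite{BCR}.
\end{proof}

Let $R$ be an independent set of atoms. The \emph{class over $R$} of an atom $a$ outside $\spn R$ is the set of points in $\spn(R\cup a)$ but not in $\spn R$. Distinct classes are disjoint. Losing an atom forces many points of $B$ into its class.

\begin{lemma}\label{fan}
Suppose $\mathbf B$ covers $\mathcal I$ and $|R|=r\ge k-1$. The class over $R$ of a lost atom contains at least $r-k+2$ points of $B$.
\end{lemma}

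\begin{proof}
Let $a$ be the lost atom. Each point of $B$ in its class has the form $a+\sum_{t\in R}c_t t$ with some $c_t\neq0$. Mark one such $t$ for each point. If there were at most $r-k+1$ points, we could choose a set $T\subseteq R$ of $k-1$ unmarked atoms. All points of $B$ in $\spn(T\cup a)$ would then lie in $\spn T$, and $T\cup a$ would not be covered.
\end{proof}

We therefore want a set $R$ over which the lost atoms occupy many classes. This is the first of the two lemmas proved in the Appendix.

\begin{lemma}\label{project}
Let $X\subseteq A$, let $U\subseteq\mathbb R^n$ be a subspace of codimension $q$, and let $0\le r\le q-2$. There is an independent set $R$ of $r$ atoms, with $U\cap\spn R=0$, over which the atoms of $X$ occupy at least $|X|\binom{q-r}{2}/\binom q2$ classes.
\end{lemma}

For $U=0$ this follows by iterating a recent theorem of Kroeker and Lund \cite{KL}: among $M$ points of rank $d$, one lies on at least $M+1-2M/d$ spanned lines. Our proof, like theirs, passes to a quotient, normalizes the vectors, and compares second moments. Rescaling was used for such problems earlier in \cite{DSW}.

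\begin{proof}[Proof of Thm.~\ref{any}]
We prove more: if $\mathbf B$ covers $\mathcal I$, then every subspace $U$ of codimension $q\ge k+2$ satisfies
\begin{align}\label{outside}
|B\setminus U|\ge\frac{4(q-k)^3}{27q^2}\,|L| .
\end{align}
The theorem follows from Lem.~\ref{cover} and the case $U=0$.

Put $p=q-k$, $h=\lceil p/3\rceil$ and $r=k-1+h\le q-2$. Apply Lem.~\ref{project} with $X=L$. By Lem.~\ref{fan}, each class of a lost atom contains at least $h+1$ points of $B$. At most one of them lies in $U$, because $U\cap\spn R=0$. Hence
\[
|B\setminus U|\ge\frac{h(p-h+1)(p-h)}{q(q-1)}\,|L| .
\]
Checking the three residues of $p$ modulo $3$ shows that the numerator is at least $4p^3/27$ for all $p\ge2$.
\end{proof}

Inequality \eqref{outside} says that $B$ has many points outside every subspace of moderate dimension. For Thm.~\ref{all}(a), we show that a single lost atom forces all but $6\nu$ points of $B$ into one such subspace. The tool is the following colored Sylvester--Gallai theorem, also proved in the Appendix.

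\begin{lemma}\label{color}
Let $E$ be a finite set of points in a real vector space, of which $\beta$ are blue and the rest red, and let $h\ge1$. Then at least one of the following holds:

(i) some $h$ independent red points span a subspace containing no other point of $E$;

(ii) some subspace of dimension at most $6(h-1)$ contains all but at most $5\beta$ points of $E$.
\end{lemma}

\begin{proof}[Proof of Thm.~\ref{all}(a)]
If $L=\emptyset$, there is nothing to prove. Otherwise fix $a\in L$, and let $E$ be the set of images in $\mathbb R^n/a$ of all other atoms and all new points. Distinct atoms have distinct images, since every three atoms are independent. Color the images of new points blue, so that $\beta\le\nu$, and apply Lem.~\ref{color} with $h=k-1$.

In case (i), the red points are the images of a set $T$ of $k-1$ atoms with $T\cup a\in\mathcal I$. The span of $T\cup a$ contains no new point and no further atom. As $a$ is lost, it contains at most $k-1$ points of $B$, contradicting Lem.~\ref{cover}.

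So (ii) holds. The preimage $U$ of that subspace has dimension at most $6k-11$ and satisfies $|A\setminus U|\le5\nu$. Thus $|B\setminus U|\le6\nu$. The codimension of $U$ is $q\ge n-6k+11>2k$. The AM--GM inequality for $q/2$, $q/2$ and $q-2k$ gives $4(q-k)^3/(27q^2)\ge(q-2k)/8$. By \eqref{outside},
\[
\nu\ge\frac{n-8k+11}{48}\,|L| ,
\]
and \eqref{budget} yields $\overline m-m\ge|L|(n-8k-37)/48$.
\end{proof}

The remaining noiseless results use a theorem of Bonnice and Edelstein \cite{BE}, derived from one of Hansen \cite{Hansen}; see also \cite[Cor.~1.1]{GK}. It states that \emph{a finite set of points spanning a real vector space of dimension at least $2r-1$ includes $r$ independent points whose span contains no other point of the set.}

Say that $R$ \emph{isolates} an atom $a\notin R$ if $R\cup a$ is independent and its span contains no further atom. In that case $a$ is the only atom in its class over $R$.

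\begin{lemma}\label{isolate}
Suppose every three atoms are independent. For any set $X$ of at most $n-2r+1$ atoms, some set $R$ of $r$ atoms isolates every member of $X$.
\end{lemma}

\begin{proof}
Apply the theorem just quoted to the distinct nonzero images of the atoms in $\mathbb R^n/\spn X$. Let $R$ contain one atom above each of the $r$ points obtained. For $a\in X$, the set $R\cup a$ is independent. An atom $\alpha a+\sum_{t\in R}c_tt$ has image zero or one of those $r$ points, so at most one $c_t$ is nonzero. It therefore lies in $\spn\{a,t\}$ for some $t\in R$, and must equal $a$ or $t$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{all}(b)]
Suppose $L\ne\emptyset$. By \eqref{budget}, $\nu\le|L|$. Put $u=n-2k\ge21$, $h=\lceil u/4\rceil$ and $r=k-2+h$, so that $n-2r+1>u/2$. Choose $X\subseteq L$ of size $\min(|L|,n-2r+1)$, and take $R$ from Lem.~\ref{isolate}. The members of $X$ have distinct classes, and all points of $B$ in these classes are new. Lem.~\ref{fan} gives $\nu\ge h|X|$. As $h\ge2$, we cannot have $X=L$. Therefore
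\[
|L|\ge\nu>u^2/8\ge 441m/(8n)>54m/n,
\]
contradicting Thm.~\ref{any}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{few}]
For each independent $R$ with at least $2k-2$ atoms, fix disjoint subsets $T,T'$ of size $k-1$. For $a$ outside $\spn R$, call $T\cup a$ and $T'\cup a$ the \emph{test supports} of $(R,a)$. If both are covered, each of their spans contains a point of $B$ in the class of $a$. The two spans meet only in $a$, so these points are distinct when $a$ is lost.

(a) Apply Lem.~\ref{project} with $X=A$, $U=0$ and $r=2k-2$. It gives $c\ge m(1-2r/n)\ge m-4km/n$ classes. Choose one atom from each, and let $\mathcal H$ consist of their test supports. At least $|L|-(m-c)$ chosen atoms are lost. Hence $\overline m\ge c+|L|-(m-c)\ge m+|L|-8km/n$.

(b) We use the counting argument known as Occam's razor \cite{BEHW}. Put $s=n-4k+1\ge7k\ln(em/2k)$. Let $\pi$ be any probability distribution on the atoms, and let $\pi_R$ be the mass of the atoms isolated by $R$. By Lem.~\ref{isolate}, any $s$ draws from $\pi$ are all isolated by one $R$ of size $2k$. Taking the draws independent gives $\sum_{|R|=2k}\pi_R^s\ge1$, so some $R$ has
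\[
\pi_R\ge\binom{m}{2k}^{-1/s}\ge e^{-2/7}>3/4 .
\]
By the minimax theorem, there is a distribution on such sets $R$ that isolates each atom with probability at least $3/4$. Draw $p=\lfloor8\ln m\rfloor+1$ sets from it. By Hoeffding's inequality, a given atom is isolated by at most half of them with probability at most $e^{-p/8}<1/m$. So there are $R_1,\dots,R_p$ such that every atom is isolated by a strict majority.

Let $\mathcal H$ consist of the test supports of all pairs $(R_i,a)$ with $R_i$ isolating $a$. If $L\neq\emptyset$, some $R_i$ isolates more than half of $L$. Each of those atoms has two new points in its own class. Thus $\nu>|L|$, contradicting \eqref{budget}.
\end{proof}

For the noisy results, let $d(x,y)$ be the sine of the angle between nonzero vectors $x$ and $y$. It is a metric on points. The next proof makes case (i) of Lem.~\ref{color} quantitative for frames, using volume sampling \cite{DRVW}.

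\begin{proof}[Proof of Thm.~\ref{frame}]
Normalize the nonzero columns of $\mathbf B$; below, ``column'' refers to these, counted with multiplicity. Put $\Lambda=\|\mathbf A\|_2^2$ and $\tau=2k\lambda\varepsilon$. Fix an atom $a$, and let $\omega$ be the least value of $d(a,b)$ over columns $b$ (or $1$ if there are none). It suffices to prove $\omega\le16k\tau/\delta$. This bound is less than $\delta/2$, so distinct atoms then receive distinct columns. Suppose instead that $\omega>16k\tau/\delta$, and put $\theta=\tau/\omega<\delta/(16k)$.

\emph{Step 1: project away $a$.} For a unit vector $x$ not parallel to $a$, let $x'$ be its normalized projection onto $a^\perp$. Then $d(x,x')=|\langle a,x\rangle|$. All but $16\Lambda/\delta^2\le\gamma m/4$ atoms $t$ satisfy $|\langle a,t\rangle|\le\delta/4$, and their vectors $t'$ are pairwise at distance at least $\delta/2$. Call a column $b$ \emph{attached} to such an atom $t$ if $d(b',t')<\delta/4$. No column is attached to two atoms. So the set $Q$ of these atoms having at most one attached column has size
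\[
M\ge m-\gamma m/4-\overline m/2\ge\gamma m/4 .
\]
The matrix $\mathbf C=\sum_{t\in Q}t't'^\top$ has trace $M$ and norm at most $2\Lambda$.

\emph{Step 2: clean atoms.} For $R\subseteq Q$, let $P_R$ be the orthogonal projection onto $\spn\{t':t\in R\}$, and write $\hat x=x'-P_Rx'$. Call $x$ \emph{light} if $\|P_Rx'\|\le\delta/32$, in which case $d(x',\hat x)\le\delta/32$. Call $t\in Q$ \emph{clean for $R$} if it is light and every column $b$ with $\hat b\ne0$ and $d(\hat b,\hat t)\le\delta/8$ is attached to $t$.

A light column cannot make a light atom unclean, since $\delta/8+\delta/16<\delta/4$. Any other column does so for at most one light atom, since distinct light atoms have $d(\hat t_1,\hat t_2)\ge7\delta/16$. The number of unclean atoms is therefore at most
\begin{align}\label{unclean}
(32/\delta)^2\textstyle\sum_x\|P_Rx'\|^2,
\end{align}
where $x$ ranges over $Q$ and the columns, at most $3m$ vectors in all.

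\emph{Step 3: choose a support.} Let $v(R)$ be the Gram determinant of $\{t':t\in R\}$. By Cauchy--Binet, $\sigma_j=\sum_{|R|=j}v(R)$ is the $j$th elementary symmetric function of the eigenvalues of $\mathbf C$. For $|R|<2k$,
\begin{align}\label{grow}
\sum_{t\in Q\setminus R}v(R\cup t)=v(R)\operatorname{tr}\big((\mathbf I-P_R)\mathbf C\big)\ge\frac M2v(R),
\end{align}
because $4k\Lambda\le M/2$. Hence $j\sigma_j\ge M\sigma_{j-1}/2>0$ for $1\le j\le2k$.

Put $r=2k-1$. Let $y$ be a unit vector with coordinates $y_i$ in an orthonormal eigenbasis of $\mathbf C$. Applying Cauchy--Binet in degree $r+1$ to $\mathbf C+yy^\top$ and to $\mathbf C$, and subtracting, gives
\[
\sum_{|R|=r}v(R)\|y-P_Ry\|^2=\sum_iy_i^2\sigma_r^{(i)}\ge\sigma_r-2\Lambda\sigma_{r-1},
\]
where $\sigma_r^{(i)}$ omits the $i$th eigenvalue. Therefore
\begin{align}\label{mean}
\sum_{|R|=r}v(R)\|P_Ry\|^2\le2\Lambda\sigma_{r-1}\le\frac{8k\Lambda}{M}\sigma_r .
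\end{align}
Give each pair $(R,t)$, with $|R|=r$ and $t\in Q\setminus R$, the weight $v(R\cup t)\le v(R)$. By \eqref{grow}, the total weight is at least $M\sigma_r/2$. By \eqref{unclean}, \eqref{mean} and \eqref{framecond}, the share carried by pairs with $t$ unclean for $R$ is at most
\[
\frac2M\cdot\frac{1024}{\delta^2}\cdot3m\cdot\frac{8k\Lambda}{M}\le\frac{3\cdot2^{18}k\Lambda}{\gamma^2\delta^2m}\le\frac38 .
\]
So some $Z\subseteq Q$ with $|Z|=2k$ and $v(Z)>0$ has at least $k$ members $t$ that are clean for $Z\setminus t$. Let $T$ consist of $k-1$ of them, and put $S=T\cup a\in\mathcal I$.

\emph{Step 4: compare with $\mathbf B$.} Let $y=\alpha a+\sum_{t\in T}c_tt$ be a unit vector. Projecting onto $a^\perp$ and then applying $\mathbf I-P_{Z\setminus t}$ shows that $|c_t|\le1.2$. Also $|\alpha|\le1+\frac14\sum_t|c_t|$. The coefficients of $y$ thus have $\ell_1$ norm at most $2k$.

By pigeonholing, $k$ general-position codes on $S$ have their $\overline{\mathbf x}_i$ supported in one $k$-set $\overline S$. The vector $y$ is a combination of the corresponding $\mathbf{Ax}_i$ with coefficients of $\ell_1$ norm at most $2k\lambda$. By \eqref{fit}, every unit vector of $\spn S$ lies within $\tau<1$ of the span of $\mathbf B_{\overline S}$. That span therefore has dimension $k$. By the symmetry of principal angles, each of its $k$ columns $b$ lies within $\tau$ of $\spn S$.

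For such a column, $b'=\sum_{t\in T}w_tt'+e$ with $\|e\|\le\theta$, and some $t$ has $|w_t|\ge(1-\theta)/k$. Taking $R=Z\setminus t$, we get $\|\hat b-w_t\hat t\|\le\theta$ and $\|w_t\hat t\|\ge1/(2k)$. Hence $\hat b\neq0$ and $d(\hat b,\hat t)\le2k\theta<\delta/8$. Since $t$ is clean, $b$ is attached to $t$. We have attached $k$ columns to the $k-1$ atoms of $T\subseteq Q$, a contradiction.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{bounded}]
The admissible matrices and codes form a compact set, and any limit of them as $\varepsilon\to0$ is an exact solution. By Thm.~\ref{all}, for any $\zeta>0$ we can choose $\varepsilon_0$ so that $d(\mathbf A_j,\mathbf B_j)\le\zeta$ for all $j$, after reordering $\mathbf B$.

Fix $a=\mathbf A_j$. By Lem.~\ref{isolate}, some set $R$ of $k$ atoms isolates $a$. Consider the $k$ supports $S=(R\setminus t)\cup a$ with $t\in R$. For each, pigeonholing as in Step 4 gives $k$ columns of $\mathbf B$ within $C'\varepsilon$ of $\spn S$, where $C'$ depends only on $\mathbf A$ and the $\mathbf x_i$. This span contains no atom outside $S$. For small $\zeta$ and $\varepsilon_0$, those columns are therefore the ones indexed by $S$, and include $\mathbf B_j$.

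The $k$ spans intersect in $\spn a$. In finite dimension, the distance to an intersection of fixed subspaces is at most a constant times the sum of the distances to them. So $d(\mathbf A_j,\mathbf B_j)=O(\varepsilon)$, with a constant independent of $K$.
\end{proof}

\section{Discussion}\label{disc}

Identifying a dictionary and identifying its codes have usually been treated under one hypothesis. The results above separate them. A single short linear dependence makes some codes ambiguous. To hide an atom, dependencies must intervene in nearly every support that contains it, and Sylvester--Gallai theorems severely limit such configurations in high dimension. Coherence and redundancy among learned features are therefore not, by themselves, reasons to doubt that the features are determined by sufficiently varied data.

Thm.~\ref{all} also answers the part of the question in \cite{GH} on efficient verification that concerns the dictionary: an NP-hard hypothesis is replaced by a rank computation and a test on triples. The hypothesis on the codes holds with probability one under random sampling, but we do not certify it efficiently for a given dataset. Nor do we give an algorithm for Prob.~\ref{prob}.

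Several gaps remain. We do not know whether rank $2k-1$ suffices for uniqueness in Thm.~\ref{all} for all $m$. The smallest value of $n-k$ that forces recovery of most atoms lies between the orders $n^{1/2}$ and $n^{2/3}$. The hypergraphs in Thm.~\ref{few} depend on $\mathbf A$, and the logarithm in the rank condition of part (b) may be unnecessary. Finally, the noisy results inherit from \cite{GH} an exponential number of samples per support, and hence a possibly large $\lambda$. A version of Thm.~\ref{frame} with polynomially many samples would be of practical interest.

\section{Appendix}

Lems.~\ref{project} and \ref{color} share one normalization. For a finite set of points $E$ and subspaces $G\subsetneq V$, define
\begin{align}\label{rho}
\rho(G,V)=\min_{G\subseteq W\subsetneq V}\frac{|(E\cap V)\setminus W|}{\dim(V/W)} .
\end{align}
The next lemma is a form of the radial isotropy theorem of Barthe and Forster \cite{Barthe,Forster}. We include the short proof.

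\begin{lemma}\label{iso}
Suppose $\rho=\rho(G,V)>0$. Let $W$ be a minimizer in \eqref{rho} of largest dimension, and put $E'=(E\cap V)\setminus W$. There is an inner product on $V/W$ in which unit vectors $u_x$ spanning the images of the points $x\in E'$ satisfy
\begin{align}\label{isoeq}
\sum_{x\in E'\setminus t}\langle u_t,u_x\rangle^2=\rho-1\quad\text{for all }t\in E'.
\end{align}
\end{lemma}

\begin{proof}
Identify $V/W$ with $\mathbb R^D$, so that $|E'|=\rho D$, and represent the images by unit vectors $y_x$. The case $D=1$ is immediate. By the choice of $W$, every subspace of codimension $0<j<D$ misses more than $\rho j$ of these vectors, hence at least $\rho j+1/D$. By compactness, there is $c\in(0,1]$ such that this many always lie at distance at least $c$ from the subspace.

Let $g$ have determinant one and singular values $e^{s_1}\ge\dots\ge e^{s_D}$. For $j<D$, at least $\rho j+1/D$ vectors have $\|gy_x\|\ge ce^{s_j}$, and all have $\|gy_x\|\ge ce^{s_D}$. Summation by parts and $\sum_js_j=0$ give
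\[
\sum_{x\in E'}\log\|gy_x\|\ge|E'|\log c+(s_1-s_D)/D .
\]
The left side therefore attains its minimum over $g$. At a minimum, put $u_x=gy_x/\|gy_x\|$. Differentiating shows that $\sum_xu_xu_x^\top$ is orthogonal to all matrices of trace zero. It thus equals $\rho\mathbf I$, which gives \eqref{isoeq}.
\end{proof}

We also need an elementary inequality. If $s$ unit vectors lie in a plane, their Gram matrix has trace $s$ and rank at most two, so
\begin{align}\label{gram}
\sum_{t\ne x}\langle u_t,u_x\rangle^2\ge\frac{s(s-2)}2,
\end{align}
where the sum is over ordered pairs.

\begin{proof}[Proof of Lem.~\ref{project}]
Suppose $j<r$ atoms have been chosen, independent modulo $U$. Let $V$ be the quotient of $\mathbb R^n$ by their span, let $\overline U$ be the image of $U$, and let $E$ be the set of distinct nonzero images of $X$. The points of $E$ correspond to the classes occupied by $X$. We have $\rho=\rho(\overline U,V)\le|E|/(q-j)$. It suffices to find an atom with image outside $\overline U$ whose addition reduces the number of classes by at most $2\rho$, because
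\[
\prod_{j=0}^{r-1}\Big(1-\frac2{q-j}\Big)=\binom{q-r}2\Big/\binom q2 .
\]

If $\rho=0$, a proper subspace of $V$ contains $E$ and $\overline U$. Some atom has its image outside this subspace, and adding it merges no classes.

Otherwise take $W$, $E'$ and $u_x$ from Lem.~\ref{iso}. Passing to the quotient by $t\in E'$ reduces $|E|$ by $1+\sum_{\Pi\ni t}(|E\cap\Pi|-2)$, where $\Pi$ ranges over the two-dimensional subspaces spanned by points of $E$. Fix such a $\Pi$ containing $s\ge1$ points of $E'$, and let $\Gamma_\Pi$ be the sum in \eqref{gram} for those points.

If $\Pi\cap W=0$, then $|E\cap\Pi|=s$ and \eqref{gram} applies. Otherwise $|E\cap\Pi|\le s+1$, and the $s$ unit vectors are parallel, so $\Gamma_\Pi=s(s-1)$. In both cases $s(|E\cap\Pi|-2)\le2\Gamma_\Pi$. By \eqref{isoeq}, $\sum_\Pi\Gamma_\Pi=|E'|(\rho-1)$. The average reduction over $t\in E'$ is thus at most $1+2(\rho-1)<2\rho$.
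\end{proof}

\begin{proof}[Proof of Lem.~\ref{color}]
Assume (i) fails. We build an independent set $T$ of red points whose span $G$ contains no other point of $E$. Call a red point $x\notin T$ \emph{free} if $T\cup x$ has the same property. A point that is not free stays so as $T$ grows. We also maintain a subspace $V\supseteq G$ containing all free points.

Start with $T=\emptyset$ and $V=\spn E$, so that all red points are free. While $G\neq V$, let $\rho=\rho(G,V)$, take $W$ from Lem.~\ref{iso}, and make one of two moves. If all free points lie in $W$, \emph{shrink} $V$ to $W$. Otherwise, \emph{grow} $T$ by a free point of $E'$, chosen as in the claim below. The process ends with $G=V$. Since (i) fails, it grows at most $h-1$ times.

The value of $\rho$ is initially positive and never decreases. Growth only restricts the minimum in \eqref{rho}. After shrinking, every $G\subseteq W'\subsetneq W$ satisfies
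\begin{align*}
|(E\cap W)\setminus W'|&\ge\rho\dim(V/W')-\rho\dim(V/W)\\
&=\rho\dim(W/W').
\end{align*}

\emph{Claim: a growth move can be chosen so that at most $4\rho$ points cease to be free.} When $t$ is added, a free point $x\ne t$ ceases to be free only if $\Pi=G+t+x$ contains a third point of $E\setminus G$. Fix a subspace $\Pi$ with $G\subset\Pi\subseteq V$ and $\dim(\Pi/G)=2$ that contains at least three points of $E\setminus G$, including exactly $s\ge1$ free points of $E'$. Let $\kappa$ count the ordered pairs $(t,x)$ of distinct free points in $\Pi$ with $t\in E'$. Let $\Gamma$ be the sum of $\langle u_t,u_x\rangle^2$ over ordered pairs of distinct points of $E'\cap\Pi$ with $t$ free. We show that $\kappa\le4\Gamma$.

Suppose first that $\Pi\cap W=G$, so that $\kappa=s(s-1)$. The case $s=1$ is trivial, and the case $s\ge3$ follows from \eqref{gram}. If $s=2$, let $t,x$ be the free points, let $y$ be a third point of $E'\cap\Pi$, and put $c=|\langle u_t,u_x\rangle|$. On the image of $\Pi$, the matrix $u_tu_t^\top+u_xu_x^\top$ has eigenvalues $1\pm c$. Evaluating it at $u_y$ gives $\Gamma\ge2c^2+1-c\ge7/8$, while $\kappa=2$.

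Suppose next that $\Pi\cap W\ne G$. The $e$ points of $E'\cap\Pi$ then have parallel images, so $\Gamma=s(e-1)$. If $\Pi\cap W$ contains no free point, then $\kappa=s(s-1)\le\Gamma$. If it contains one, that is the only point of $E\setminus G$ in $\Pi\cap W$. Then $e\ge2$ and $\kappa=s^2\le2\Gamma$.

A free $t$ and another point $x\in E'$ lie in only one such $\Pi$, because $x\notin G+t$. Summing over $\Pi$ and using \eqref{isoeq}, some free $t\in E'$ deprives at most $4(\rho-1)$ other points of their freedom. This proves the claim.

Let $\sigma$ be the sum of the values of $\rho$ at the growth moves made so far. No point outside $V$ is free, so at all times
\begin{align}\label{dead}
|E\setminus V|\le\beta+4\sigma .
\end{align}
Put $\Delta=5\sigma-|E\setminus V|$, which is initially zero. Let $U$ be the value of $V$ at the last time when $\Delta\le0$. At that time \eqref{dead} gives $|E\setminus U|\le\beta+\frac45|E\setminus U|$, that is, $|E\setminus U|\le5\beta$.

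It remains to bound $\dim U$. If no moves follow, then $\dim U\le h-1$. Otherwise number the later moves $1,\dots,l$, with values $\rho_1\le\dots\le\rho_l$. Let $\Delta_i$ be the value of $\Delta$ after move $i$, so that $\Delta_0\le0$ and $\Delta_i>0$ for $i\ge1$. The ratio $(\Delta_i-\Delta_{i-1})/\rho_i$ equals $5$ for a growth move, and equals minus the drop in $\dim V$ for a shrinking move. These ratios sum to
\[
\frac{\Delta_l}{\rho_l}-\frac{\Delta_0}{\rho_1}+\sum_{i=1}^{l-1}\Delta_i\Big(\frac1{\rho_i}-\frac1{\rho_{i+1}}\Big)\ge0 .
\]
Hence $\dim V$ drops by at most $5(h-1)$ during these moves. Its final value is $\dim G\le h-1$, so $\dim U\le6(h-1)$ and (ii) holds.
\end{proof}

\end{document}
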